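# GLIVENKO–CANTELLI THEOREMS WITHOUT BRACKETING FOR INTEGRATED FUNCTIONALS OF STOCHASTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

We prove that the plug-in empirical occupation measure of a latent process converges uniformly over every bounded, suitably measurable class that is Glivenko–Cantelli, in the classical i.i.d. sense, for almost every realization of the occupation measure. Neither brackets nor continuity of the test functions is needed. We assume instead that the process has absolutely continuous joint laws at independent uniform times, and that the spot estimator satisfies a rate condition and a conditional anti-concentration condition. If the occupation measure has a density, the condition on the class is also necessary. We verify the conditions on the estimator for the truncated spot covariance of an Itô semimartingale observed without noise. This requires a nonsingular volatility with a Dini $L^2$-modulus $w$, a restriction linking the tuning parameters to the jump activity, and windows satisfying $k_n^{1/2}w(k_n/n)=O(1)$. For non-Lipschitz moduli, a counterexample shows that the last condition cannot be weakened.

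AMS 2000 subject classifications: 60F17, 60G44, 60G57, 62G05

Keywords and phrases: Glivenko–Cantelli, high-frequency data, occupation measure, spot volatility, Vapnik–Chervonenkis class.

## 1. Introduction.

Many measures of financial risk are integrated functionals

$$\mathbb Fg\equiv\int_0^1g(V_t)\,dt\tag{1.1}$$

of a latent process $V$, such as a spot variance, a beta, or a spot covariance matrix. Equation (1.1) defines the occupation measure $\mathbb F$ of $V$. Replacing $V$ by a spot estimator gives the empirical occupation measure $\mathbb F_n$. The Glivenko–Cantelli problem is to find the classes $\mathcal G$ for which

$$\sup_{g\in\mathcal G}|\mathbb F_ng-\mathbb Fg|\xrightarrow{\mathbb P}0.\tag{1.2}$$

Li, Zhang and Liu [13, Theorem 1] prove (1.2) under two hypotheses: $\mathcal G$ is covered by finitely many random brackets of any given size, and $\mathbb F_nf\to\mathbb Ff$ in probability for each bracket function $f$. Their Theorem 2 supplies the second hypothesis when $f$ is continuous at $V_t$ for almost every $t$. For independent observations, neither bracketing nor continuity is necessary. It is therefore natural to ask whether (1.2) holds for all the classes that work in the i.i.d. theory.

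Consistency of the spot estimator cannot settle this question. It gives only weak convergence of $\mathbb F_n$, and the classes over which weak convergence is automatically uniform consist of almost everywhere continuous functions ([3]). We use a further property of the estimator: its sampling error is spread out on the scale of its rate of convergence. For uniformly bounded classes satisfying a standard measurability condition, this leads to three results.

First, suppose that the estimator has this property (Assumption 1), and that $V$ has absolutely continuous joint laws at independent uniform times. Then (1.2) holds whenever $\mathcal G$ is a classical Glivenko–Cantelli class for almost every realization of $\mathbb F$ (Theorem 1). This covers Vapnik–Chervonenkis (VC) classes of arbitrary Borel sets, as well as classes with infinite bracketing numbers. It allows $\mathbb F$ to be singular, as it is for multivariate Brownian motion. The general form of the theorem needs no absolute continuity, and it applies to every class with the almost everywhere continuous brackets of [13] (Proposition 1).

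Second, if $\mathbb F$ has a density, the condition is also necessary. Under Assumption 1, (1.2) then holds if and only if $\mathcal G$ is a classical Glivenko–Cantelli class for the single deterministic law $\mathbb E\mathbb F$ (Theorem 2).

Third, the sufficient condition applies to the truncated spot covariance estimator of [13], without modification and in the presence of leverage and jumps (Theorem 3). The converse applies when the windows are disjoint or $V$ is scalar. Apart from a restriction due to the jumps, we require the volatility to be nonsingular with a Dini $L^2$-modulus $w$, and the window to satisfy $k_n^{1/2}w(k_n/n)=O(1)$. For semimartingale volatility, this means $k_n=O(n^{1/2})$ and includes the usual choice $k_n\asymp n^{1/2}$. If the window condition fails and $w$ is not Lipschitz, (1.2) can fail for the indicator of a single open set (Theorem 4).

Two lines of earlier work are closest to ours. In high-frequency statistics, uniform convergence over half-lines is proved in [12], and in [6] for noisy data, while [5] studies the copula of volatility. The recent paper [4] carries the results of [13] for monotone, Lipschitz-in-parameter and Hölder classes over to pure-jump prices. These results concern test functions that are almost everywhere continuous.

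In empirical process theory, Talagrand [15, 16] characterizes the classical Glivenko–Cantelli classes, and our converse rests on his theorem. Adams and Nobel [1] treat VC classes under ergodic sampling. Van Handel [17] shows, through bracketing, that setwise convergence to a deterministic limit is uniform over separable, bounded, universal Glivenko–Cantelli classes. In our problem the limit is random, setwise convergence has to be proved, and brackets need not exist. We borrow the ghost sample from [18], and the reduction of a dependent sample to subsamples of fixed size from Nobel and Dembo [14]. Bounds on conditional densities play a related role in smoothed online learning ([10]).

Section 2 states the generic theorems, and Section 3 applies them to volatility. Section 4 concludes, and Section 5 contains the proofs.

*Notation:* Lebesgue measure in any dimension is $\lambda$, the point mass at $x$ is $\delta_x$, and $|\cdot|$ is the Euclidean norm of a vector or matrix. For a signed measure $\nu$, we write $\nu^+$ for its positive part, $\|\nu\|\equiv\sup_{|g|\le1}|\nu g|$ for its total variation norm, and $\|\nu\|_{\mathcal G}\equiv\sup_{g\in\mathcal G}|\nu g|$. The smallest upper semicontinuous majorant of a bounded function $\chi$ is $\chi^*$. Limits are for $n\to\infty$ unless indicated otherwise.

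## 2. A Glivenko–Cantelli theorem without brackets.

Section 2.1 describes the setting, Section 2.2 gives the main theorem, and Section 2.3 gives its converse.

### 2.1. *Empirical occupation measure.*

Let $(V_t)_{t\in[0,1]}$ be an adapted, jointly measurable, $\mathbb R^q$-valued process on a complete filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. We write $\mathbb F_\omega$ for a realization of its occupation measure.

For each $n$, let $0\le t_0<\dots<t_m\le1$ be equally spaced deterministic times, with $m=m_n\to\infty$ and $t_m-t_0\to1$. Let $Z_i$ be an $\mathcal F_{t_i}$-measurable estimator of $V$ on $[t_{i-1},t_i)$, and set

$$\mathbb F_n\equiv\frac1m\sum_{i=1}^m\delta_{Z_i}.$$

Overlapping windows are treated in Section 3. Let $Q_i$ be the conditional law of $Z_i$ given $\mathcal F_{t_{i-1}}$. Let $\tau$ be uniform on $[t_0,t_m)$ and independent of $\mathcal F$, and define $I$ by $\tau\in[t_{I-1},t_I)$.

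**Assumption 1.** *There are positive constants $s_n\to0$, with $\log(1/s_n)=o(m_n)$, such that:*

*(i) $|Z_I-V_{t_{I-1}}|+|V_\tau-V_{t_{I-1}}|=O_p(s_n)$;*

*(ii) $\displaystyle\lim_{M\to\infty}\limsup_n\frac1m\sum_{i=1}^m\mathbb E\big\|(Q_i-Ms_n^{-q}\lambda)^+\big\|=0$.*

Condition (i) says that the error on a typical block is of order at most $s_n$. Condition (ii) says that the estimator does not concentrate on sets of volume much smaller than $s_n^q$. Independence between the errors and $V$ is not assumed.

A class $\mathcal G$ of Borel functions $\mathbb R^q\to[-1,1]$ is called *admissible* if $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta$ is a Borel subset of a Polish space and $(\theta,x)\mapsto g_\theta(x)$ is Borel. The suprema below are then universally measurable (see [7]). We also admit pointwise measurable classes, since they can be replaced by countable subclasses without changing $\|\cdot\|_{\mathcal G}$. All classes in this paper are admissible.

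For a probability law $P$, let $P_p$ be the empirical measure of $p$ independent draws from $P$. We say that $\mathcal G$ is *$P$-Glivenko–Cantelli* if

$$D_p(P)\equiv E\|P_p-P\|_{\mathcal G}\to0\quad\text{as }p\to\infty.$$

### 2.2. *Reduction to the classical Glivenko–Cantelli property.*

Define the two-sample discrepancy

$$\Psi_p(x_1,\dots,x_p,y_1,\dots,y_p)\equiv\Big\|\frac1p\sum_{j=1}^p(\delta_{x_j}-\delta_{y_j})\Big\|_{\mathcal G}.$$

Let $\rho_p\equiv\mathbb E[\mathbb F^{\otimes2p}]$ be the joint law of $V$ at $2p$ independent uniform times. Let $\rho_p^a$ and $\rho_p^s$ be its absolutely continuous and singular parts with respect to $\lambda$. We call $V$ *nondegenerate* if $\rho_p^s=0$ for every $p$.

There are two simple sufficient conditions for nondegeneracy. One is that $\mathbb F\ll\lambda$ almost surely; see [9]. This holds, for example, for a scalar continuous Itô semimartingale with nonvanishing diffusion coefficient. The other is that the finite-dimensional distributions of $V$ at distinct positive times have densities. This holds, in any dimension, for Markov processes with transition densities and for diffeomorphic images of fractional Brownian motion.

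**Theorem 1.** *Under Assumption 1, for every $p\ge1$,*

$$\limsup_n\mathbb E\|\mathbb F_n-\mathbb F\|_{\mathcal G}\le2\big(\rho_p^a\Psi_p+\rho_p^s\Psi_p^*\big).\tag{2.1}$$

*Consequently, $\mathbb E\|\mathbb F_n-\mathbb F\|_{\mathcal G}\to0$ provided that*

*(i) $\mathcal G$ is $\mathbb F_\omega$-Glivenko–Cantelli for almost every $\omega$, and*

*(ii) $\rho_p^s(\Psi_p^*-\Psi_p)\to0$ as $p\to\infty$.*

*In particular, if $V$ is nondegenerate, condition (i) alone suffices.*

Continuity thus matters only on the singular part of $\rho_p$. The next proposition shows that conditions (i) and (ii) follow from the conditions that [13] imposes on the class. Its hypothesis is implied, through Fubini's theorem, by Assumption 2 of that paper with brackets satisfying Assumption 3(i) there.

**Proposition 1.** *Suppose that, for almost every $\omega$ and every $\varepsilon>0$, the class $\mathcal G$ is covered by finitely many brackets $[l,u]$ such that $\mathbb F_\omega(u-l)\le\varepsilon$ and $l,u$ are continuous $\mathbb F_\omega$-almost everywhere. Then conditions (i) and (ii) of Theorem 1 hold.*

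The following examples, in which Assumption 1 is in force, show that the new conditions on the class are strictly weaker.

**Example 1 (Discontinuous test functions).** Let $V$ be nondegenerate. A class with one element satisfies (i), so $\mathbb F_ng\to\mathbb Fg$ in probability for *every* bounded Borel function $g$. This includes the indicator of a nowhere dense compact set in which $V$ spends positive time. Every admissible VC class also satisfies (i). For instance, for an arbitrary Borel function $\phi:\mathbb R^q\to\mathbb R$,

$$\sup_{y\in\mathbb R}|\mathbb F_n(\phi\le y)-\mathbb F(\phi\le y)|\xrightarrow{\mathbb P}0.\qquad\square$$

**Example 2 (Infinite bracketing numbers).** We adapt the classical example of independent sets (see [7]). Let $q=1$, and for $j\ge2$ let $A_j$ be the set of $x$ such that the fractional part of $(j-1)!\,x$ is less than $1/j$. This says that the $j$th digit in the factorial expansion of $x$ is zero. Under Lebesgue measure on any unit interval, the sets $A_j$ are therefore independent, with measures $1/j$. Set $\mathcal G=\{1_{A_j}:j\ge2\}$, and let $P\ll\lambda$.

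Since $\sum j^{-2}<\infty$, we have $b_J\equiv P^{\otimes2}(\bigcup_{j>J}A_j\times A_j)\to0$ as $J\to\infty$. Moreover,

$$\sup_{j>J}P(A_j)^2\le b_J,\qquad E\sup_{j>J}P_p(A_j)^2\le b_J+1/p.$$

Hence $\mathcal G$ is $P$-Glivenko–Cantelli. On the other hand, in any finite cover by brackets, some bracket $[l,u]$ contains a subfamily whose indices satisfy $\sum1/j=\infty$. Then $u\ge1$ almost everywhere by the second Borel–Cantelli lemma, and $l\le0$ almost everywhere because $1/j\to0$. So $P(u-l)\ge1$. If $\mathbb F\ll\lambda$ almost surely, the bracketing condition of [13] therefore fails on almost every path, while Theorem 1 gives (1.2). $\square$

**Remark 1.** Assumption 1 can be dropped if one is willing to smooth the estimator. Let $\widehat V$ be any jointly measurable estimator with $\widehat V_t\to V_t$ in probability for almost every $t$, such as the noise-robust estimator of [13]. If $s_n\to0$ slowly enough, then $\mathbb E\int_0^1\min(2,|\widehat V_t-V_t|/s_n)\,dt\to0$. This quantity bounds the expected total variation distance between $\int_0^1N(\widehat V_t,s_n^2I_q)\,dt$ and $\int_0^1N(V_t,s_n^2I_q)\,dt$. By (5.5) below, the former measure satisfies the conclusions of Theorem 1. The required speed of $s_n$ depends on the model.

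### 2.3. *A converse for absolutely continuous occupation measures.*

When $\mathbb F$ has a density, the sufficient condition becomes a characterization. Let $\bar{\mathbb F}\equiv\mathbb E\mathbb F$ be the time average of the marginal laws of $V$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\mathbb F\ll\lambda$ almost surely. The following are equivalent:*

*(a) $\|\mathbb F_n-\mathbb F\|_{\mathcal G}\xrightarrow{\mathbb P}0$;*

*(b) $\mathcal G$ is $\mathbb F_\omega$-Glivenko–Cantelli for almost every $\omega$;*

*(c) $\mathcal G$ is $\bar{\mathbb F}$-Glivenko–Cantelli.*

*If they fail, then $\liminf_n\mathbb E\|\mathbb F_n-\mathbb F\|_{\mathcal G}>0$.*

Condition (c) involves neither the estimator nor the serial dependence of $V$, and any criterion from the i.i.d. theory can be used to check it.

## 3. Applications.

Section 3.1 verifies Assumption 1 under primitive conditions. Section 3.2 shows that the resulting restriction on the window is sharp.

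### 3.1. *Integrated volatility functionals.*

We observe, at times $0,1/n,\dots,1$, a $d$-dimensional Itô semimartingale

$$\begin{aligned}X_t={}&X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta(s,z)1_{\{|\delta(s,z)|\le1\}}\,\tilde\mu(ds,dz)\\&+\int_0^t\!\!\int\delta(s,z)1_{\{|\delta(s,z)|>1\}}\,\mu(ds,dz).\end{aligned}$$

Here $W$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion, $\mu$ is an $(\mathcal F_t)$-Poisson random measure with intensity $dt\otimes\eta(dz)$, and $\tilde\mu$ is its compensated version. The drift $b$ is progressively measurable, $\sigma$ is càdlàg and adapted, and $\delta$ is predictable. Set $c_t\equiv\sigma_t\sigma_t^\top$. A *modulus* is a continuous, concave, nondecreasing function $w$ on $[0,1]$ with $w(0)=0<w(1)$.

**Assumption 2.** *Let $r\in(0,2)$, and let $w$ be a modulus with $\int_0^1w(u)u^{-1}du<\infty$. There are stopping times $T_l\uparrow\infty$ such that, for each $l$, the coefficients $(b,\sigma,\delta)$ agree on $[0,T_l)$ with coefficients $(b',\sigma',\delta')$ of the same type satisfying:*

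*(i) $b'$ is bounded, and $\sigma'\sigma'^\top$ takes values in a compact set of positive definite matrices;*

*(ii) $|\delta'(t,z)|\le\Gamma_l(z)$ for a bounded deterministic function $\Gamma_l$ with $\int\Gamma_l^r\,d\eta<\infty$;*

*(iii) $\mathbb E|\sigma_t'-\sigma_s'|^2\le K_l\,w(|t-s|)^2$ for $s,t\in[0,1]$ and some constant $K_l$.*

The main addition to the model of [13] is condition (iii). It allows volatility jumps and arbitrary leverage. It corresponds to $w(u)=u^{1/2}$ for Itô semimartingale volatility under the usual localization ([11], Section 4.4.1), and to $w(u)=u^H$ for rough volatility with any index $H>0$.

With $\Delta_l^nX\equiv X_{l/n}-X_{(l-1)/n}$, the truncated spot covariance estimators are

$$\hat c_j\equiv\frac n{k_n}\sum_{l=j+1}^{j+k_n}(\Delta_l^nX)(\Delta_l^nX)^\top1_{\{|\Delta_l^nX|\le u_n\}},\qquad0\le j\le n-k_n.$$

We take $k_n\to\infty$, $k_n=O(n^\gamma)$ and $u_n\asymp n^{-\varpi}$, where

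$$0<\varpi<\tfrac12,\qquad\gamma\le2(2-r)\varpi,\qquad0<\gamma<\min\Big\{1,\frac{2-r}r\Big\}.\tag{3.1}$$

We also impose the window condition

$$k_n^{1/2}\,w(k_n/n)=O(1).\tag{3.2}$$

These requirements can be met for every $r$ and $w$ allowed by Assumption 2. When $w(u)=u^{1/2}$, they hold for every choice permitted by condition (3.2) of [13] with $\gamma\le1/2$.

The process of interest is $V_t=h(c_t)$, where $h$ is a Borel map from the symmetric matrices to $\mathbb R^q$.

**Assumption 3.** *There is an open set $O$ of symmetric matrices on which $h$ is continuously differentiable with derivative of rank $q$, and $\mathbb P(c_t\in O)=1$ for almost every $t$.*

Examples are the whole covariance matrix, a log variance, a beta, a correlation, and a simple eigenvalue. We consider the estimators based on disjoint and on sliding windows,

$$\mathbb F_n^{\rm d}\equiv\frac1{\lfloor n/k_n\rfloor}\sum_{i=0}^{\lfloor n/k_n\rfloor-1}\delta_{h(\hat c_{ik_n})},\qquad\mathbb F_n^{\rm s}\equiv\frac1{n-k_n+1}\sum_{j=0}^{n-k_n}\delta_{h(\hat c_j)}.$$

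The second is the estimator of [13, Section 3.1], up to an edge term of total variation $O(k_n/n)$.

**Theorem 3.** *Suppose that Assumptions 2 and 3 and conditions (3.1) and (3.2) hold.*

*(a) The conclusions of Theorem 1 hold for $\mathbb F_n^{\rm d}$ and $\mathbb F_n^{\rm s}$.*

*(b) If $\mathbb F\ll\lambda$ almost surely, the conclusions of Theorem 2 hold for $\mathbb F_n^{\rm d}$. If in addition $q=1$, they hold for $\mathbb F_n^{\rm s}$.*

The main task is to verify Assumption 1(ii). A central limit theorem does not suffice, because it gives no control over irregular sets of small volume. We obtain a total variation bound by combining Lindeberg's replacement method with the freezing of coefficients used by Fournier and Printems [8]; see also [2].

### 3.2. *Sharpness of the window condition.*

When (3.2) fails, the local averages of the volatility can cluster near a lattice whose spacing is much larger than the sampling error.

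**Theorem 4.** *Let $d=q=1$, let $h$ be the identity, and let $w$ be a modulus with $w(u)/u\to\infty$ as $u\downarrow0$. Suppose that $k_n\to\infty$, $k_n/n\to0$, $u_n\asymp n^{-\varpi}$ with $\varpi\in(0,1/2)$, and*

$$\limsup_nk_n^{1/2}w(k_n/n)=\infty.$$

*Then there are a deterministic function $c:[0,1]\to[1,2]$, a constant $K$ and an open set $A$ such that $|c_t-c_s|\le Kw(|t-s|)$, the occupation measure of $c$ is uniform on $[1,2]$, and, for $X_t=\int_0^tc_s^{1/2}dW_s$,*

$$\mathbb F(A)\le\tfrac14,\qquad\limsup_n\mathbb E\,\mathbb F_n^{\rm d}(A)=\limsup_n\mathbb E\,\mathbb F_n^{\rm s}(A)=1.$$

For example, take continuous prices, $\varpi\in[1/4,1/2)$, $k_n\asymp n^\gamma$ with $0<\gamma<1$, and $w(u)=u^H$ with $0<H<1$. The conclusions of Theorem 3 then hold for all models satisfying Assumptions 2 and 3 if and only if $\gamma\le2H/(2H+1)$.

Theorem 4 also shows that Assumption 2(iii) cannot simply be deleted. Given any windows with $k_n\to\infty$ and $k_n/n\to0$, choose $n_l\uparrow\infty$ with $k_{n_l}\ge16^l$ and $k_{n_l}/n_l\le2^{-l}$. The theorem then applies with $w(u)=\sum_{l\ge1}2^{-l}\min(1,un_l/k_{n_l})$. Hence no choice of windows works for all continuous volatility paths.

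## 4. Conclusion.

For bounded admissible classes, nondegenerate processes, and estimators satisfying Assumption 1, the classical Glivenko–Cantelli property replaces both hypotheses of the bracketing theorem in [13]. When the occupation measure has a density, this property is necessary as well as sufficient. We have not proved a converse for singular occupation measures. Nor have we verified Assumption 1 for pre-averaging estimators, so noisy data are covered only through the smoothed estimator of Remark 1.

## 5. Proofs.

Throughout, $K$ is a finite constant that may change from line to line.

### 5.1. *Proofs for Section 2.2.*

Fix $p$. Let $\varphi_n\equiv N(0,s_n^2I_q)$, and set

$$\widetilde{\mathbb F}_n\equiv\mathbb F*\varphi_n,\qquad\pi_n\equiv\mathbb E\big[\mathbb F_n^{\otimes p}\otimes\widetilde{\mathbb F}_n^{\otimes p}\big].$$

Note that $\mathbb E[\widetilde{\mathbb F}_n^{\otimes2p}]=\rho_p*\varphi_n^{\otimes2p}$. The first lemma compares the estimation errors, which may influence the future of $V$, with independent Gaussian errors.

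**Lemma 1.** *Under Assumption 1, for each $\varepsilon>0$ there is $C<\infty$ such that, for all large $n$ and all universally measurable $\chi:(\mathbb R^q)^{2p}\to[0,1]$,*

$$\pi_n\chi\le C\,(\rho_p*\varphi_n^{\otimes2p})\chi+\varepsilon.$$

**Proof.** It suffices to consider Borel $\chi$.

*Step 1.* We truncate the conditional laws. Writing $B(x,a)$ for the ball of radius $a$ about $x$, set

$$f_i(x)\equiv\limsup_{l\to\infty}\frac{Q_i(B(x,1/l))}{\lambda(B(x,1/l))}.$$

This function is jointly measurable with respect to $\mathcal F_{t_{i-1}}$ and the Borel sets. By Lebesgue's differentiation theorem, it is a density of the absolutely continuous part of $Q_i$, and the singular part is carried by $\{f_i=\infty\}$. For $a>0$ we have $Q_i(f_i>2a)\ge2a\lambda(f_i>2a)$, and hence

$$Q_i(f_i>2a)\le2\|(Q_i-a\lambda)^+\|.\tag{5.1}$$

For $M\ge1$, define

$$S_i\equiv\{x:f_i(x)\le Ms_n^{-q},\ |x-V_{t_{i-1}}|\le Ms_n,\ |x|\le M\}.$$

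Let $Q_i'$ be the restriction of $Q_i$ to $S_i$, and let $\widetilde{\mathbb F}_n'$ be the restriction of $\widetilde{\mathbb F}_n$ to $\{|x|\le M\}$. Put

$$e_i\equiv1_{\{Z_i\in S_i\}},\qquad\mathbb F_n'\equiv\frac1m\sum_ie_i\delta_{Z_i},\qquad Q'\equiv\frac1m\sum_iQ_i'.$$

By Assumption 1, (5.1), and the tightness of $V_\tau$, there are numbers $\varepsilon_M$, tending to zero as $M\to\infty$, that bound the limits superior of

$$\mathbb E\|\mathbb F_n-\mathbb F_n'\|,\qquad\mathbb E\|\widetilde{\mathbb F}_n-\widetilde{\mathbb F}_n'\|,\qquad\mathbb P(|V_\tau-V_{t_{I-1}}|>Ms_n).$$

Fix $M$. On every path, $Q'$ and $\widetilde{\mathbb F}_n'$ have mass at most one, have densities at most $Ms_n^{-q}$, and vanish outside $\{|x|\le M\}$. Thus each of the random measures

$$\Lambda_a\equiv(Q')^{\otimes(p-a)}\otimes(\widetilde{\mathbb F}_n')^{\otimes p},\qquad0\le a\le p,$$

is bounded by $K_n$ times a deterministic probability measure, where $K_n$ is deterministic and $\log K_n=o(m)$.

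*Step 2.* We replace the estimators by their conditional laws one at a time, starting with the latest. Define

$$H_a\equiv\mathbb E\Big[m^{-a}\sum_{i_1<\dots<i_a}e_{i_1}\cdots e_{i_a}\int\chi(Z_{i_1},\dots,Z_{i_a},y)\,\Lambda_a(dy)\Big],$$

so that $H_0=\mathbb E\Lambda_0\chi$. Fix $a\ge1$ and $i_1<\dots<i_{a-1}$, with the convention $i_0=0$, and write $\mathbf Z=(Z_{i_1},\dots,Z_{i_{a-1}})$. For each deterministic $y$,

$$N(y)\equiv\frac1m\sum_{i>i_{a-1}}\Big(e_i\chi(\mathbf Z,Z_i,y)-\int\chi(\mathbf Z,x,y)\,Q_i'(dx)\Big)$$

is $1/m$ times a sum of at most $m$ martingale differences bounded by one. The Azuma–Hoeffding inequality gives $\mathbb P(N(y)>\kappa)\le e^{-m\kappa^2/2}$ for $\kappa>0$. Although $\Lambda_a$ depends on the whole path, its deterministic bound from Step 1 yields

$$\mathbb E\int N(y)^+\,\Lambda_a(dy)\le\kappa+K_ne^{-m\kappa^2/2}.$$

Moreover, $m^{-1}\sum_{i>i_{a-1}}Q_i'\le Q'$ and $Q'\otimes\Lambda_a=\Lambda_{a-1}$. Summing over the at most $m^{a-1}$ choices of indices, we obtain

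$$H_a\le H_{a-1}+\kappa+K_ne^{-m\kappa^2/2}.$$

Since $\kappa$ is arbitrary and $\log K_n=o(m)$, it follows that $H_p\le H_0+o(1)$, uniformly in $\chi$.

Apply this bound to each of the $p!$ functions obtained by permuting the first $p$ arguments of $\chi$. These permutations leave $H_0$ unchanged. The index tuples with a repetition contribute at most $p^2/m$. Therefore, uniformly in $\chi$,

$$\mathbb E\big[(\mathbb F_n')^{\otimes p}\otimes(\widetilde{\mathbb F}_n')^{\otimes p}\big]\chi\le p!\,\mathbb E\Lambda_0\chi+o(1).\tag{5.2}$$

*Step 3.* Suppose that $t\in[t_{i-1},t_i)$ and $|V_t-V_{t_{i-1}}|\le Ms_n$. On $S_i$, the density of $N(V_t,s_n^2I_q)$ is then at least $(2\pi)^{-q/2}e^{-2M^2}s_n^{-q}$. So $Q_i'$ is bounded by a constant, depending only on $M$ and $q$, times this Gaussian law. Averaging over $t\in[t_0,t_m)$ gives, for large $n$,

$$Q'\le C_M\widetilde{\mathbb F}_n+R_n,\qquad\mathbb E\|R_n\|\le\mathbb P(|V_\tau-V_{t_{I-1}}|>Ms_n),$$

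where the positive measure $R_n$ collects the remaining values of $t$. The measure $Q'$ exceeds $Q'\wedge C_M\widetilde{\mathbb F}_n$ by a mass of at most $\|R_n\|$. Hence

$$\mathbb E\Lambda_0\chi\le C_M^p\,(\rho_p*\varphi_n^{\otimes2p})\chi+p\,\mathbb E\|R_n\|.$$

Combining this with (5.2) and Step 1, we find

$$\pi_n\chi\le p!\,C_M^p\,(\rho_p*\varphi_n^{\otimes2p})\chi+(2p+p\cdot p!)\,\varepsilon_M+o(1),$$

uniformly in $\chi$. It remains to take $M$ large. $\square$

**Proof of Theorem 1.** We use two elementary facts. First, Jensen's inequality gives, for probability measures $\nu$ and $\nu'$,

$$\|\nu-\nu'\|_{\mathcal G}\le(\nu^{\otimes p}\otimes\nu'^{\otimes p})\Psi_p.\tag{5.3}$$

Second, if probability measures $\vartheta_n$ converge weakly to $\delta_0$ and $\chi$ is bounded and universally measurable, then

$$\limsup_n(\rho_p*\vartheta_n)\chi\le\rho_p^a\chi+\rho_p^s\chi^*.\tag{5.4}$$

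Indeed, $\rho_p^a*\vartheta_n\to\rho_p^a$ in total variation, by continuity of translation in $L^1$. For the singular part, bound $\chi$ by $\chi^*$ and use the portmanteau theorem.

Set $B_p\equiv\rho_p^a\Psi_p+\rho_p^s\Psi_p^*$. Applying (5.3), and then (5.4) with $\vartheta_n=\varphi_n^{\otimes p}\otimes\delta_0^{\otimes p}$, gives

$$\limsup_n\mathbb E\|\widetilde{\mathbb F}_n-\mathbb F\|_{\mathcal G}\le B_p.\tag{5.5}$$

This bound uses only that $s_n\to0$.

Next, (5.3) gives $\mathbb E\|\mathbb F_n-\widetilde{\mathbb F}_n\|_{\mathcal G}\le\pi_n\Psi_p$. By Assumption 1(i), $Z_I-V_\tau\to0$ in probability. Applying this to independent copies of $\tau$ shows that $\pi_n\to\rho_p$ weakly.

Let $S$ be a Lebesgue-null Borel set carrying $\rho_p^s$. Define $\Psi^\sharp$ to be $\Psi_p^*$ on $S$ and $\Psi_p$ elsewhere, so that $\rho_p\Psi^\sharp=B_p$. Fix $\varepsilon>0$ and take $C$ from Lemma 1. Given $\kappa>0$, choose a continuous function $\psi$ with values in $[0,2]$ such that $\rho_p|\Psi^\sharp-\psi|\le\kappa$. The function $\chi\equiv(\Psi_p-\psi)^+$ satisfies $\chi^*=(\Psi_p^*-\psi)^+$, and so

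$$\rho_p^a\chi+\rho_p^s\chi^*=\rho_p(\Psi^\sharp-\psi)^+\le\kappa.$$

By weak convergence, Lemma 1 applied to $\chi/2$, and (5.4),

$$\limsup_n\pi_n\Psi_p\le\rho_p\psi+\limsup_n\pi_n\chi\le B_p+(1+C)\kappa+2\varepsilon.$$

Let $\kappa\to0$ and then $\varepsilon\to0$. Together with (5.5), this proves (2.1).

Finally, the triangle inequality gives $\rho_p\Psi_p\le2\,\mathbb ED_p(\mathbb F)$. Under (i), this tends to zero as $p\to\infty$, by bounded convergence. Since $B_p=\rho_p\Psi_p+\rho_p^s(\Psi_p^*-\Psi_p)$, conditions (i) and (ii) imply $B_p\to0$. $\square$

**Proof of Proposition 1.** Fix $\omega$ and $\varepsilon$, and truncate the bracket functions to $[-1,1]$. Writing $P_x$ and $P_y$ for the empirical measures of the two samples, we have

$$\Psi_p(x,y)\le\max_{[l,u]}\max\{P_xu-P_yl,\ P_yu-P_xl\}.$$

The right side is continuous at $\mathbb F_\omega^{\otimes2p}$-almost every point, and at such points it also bounds $\Psi_p^*$. The law of large numbers gives $\limsup_p\mathbb F_\omega^{\otimes2p}\Psi_p^*\le\varepsilon$. Hence $\mathbb F_\omega^{\otimes2p}\Psi_p^*\to0$ for almost every $\omega$. Condition (ii) follows by bounded convergence. Condition (i) follows because $D_p(\mathbb F_\omega)\le\mathbb F_\omega^{\otimes2p}\Psi_p$, by Jensen's inequality. $\square$

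### 5.2. *Proofs for Section 2.3.*

A tuple $(x_1,\dots,x_p)$ is *shattered at levels $\alpha<\beta$* if, for every $J\subseteq\{1,\dots,p\}$, some $g\in\mathcal G$ satisfies $g(x_j)\ge\beta$ for $j\in J$ and $g(x_j)\le\alpha$ for $j\notin J$. We use the following theorem of Talagrand [15, 16], stated for admissible classes.

*If $P$ is nonatomic and $\mathcal G$ is not $P$-Glivenko–Cantelli, there are a Borel set $A$ with $P(A)>0$ and levels $\alpha<\beta$ such that, for every $p$, $P^{\otimes p}$-almost every tuple in $A^p$ is shattered at these levels.*

When $P\ll\lambda$, we may intersect $A$ with $\{dP/d\lambda>0\}$. Then $\lambda$-almost every tuple in $A^p$ is shattered, for every $p$. We call a triple $(A,\alpha,\beta)$ with this last property a *witness*.

**Lemma 2.** *Let $(A,\alpha,\beta)$ be a witness, $\nu$ a finite measure, and $p\ge1$. For $\lambda$-almost every $(z_1,\dots,z_p)$,*

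$$\Big\|\sum_{i=1}^p\delta_{z_i}-\nu\Big\|_{\mathcal G}\ge\frac{\beta-\alpha}2\,\#\{i:z_i\in A\}.\tag{5.6}$$

**Proof.** Suppose otherwise. Then there are a nonempty index set $J$, a number $a<(\beta-\alpha)|J|/2$, and a set $E$ of positive measure on which the left side of (5.6) is at most $a$ and $z_i\in A$ for all $i\in J$. Given $\varepsilon>0$, the Lebesgue density theorem provides a cube, with sides parallel to the axes, in which $E$ has relative measure at least $1-\varepsilon$.

Let $\xi$ and $\xi'$ be independent and uniform on this cube. All their components $\xi_i,\xi_i'\in\mathbb R^q$ are independent. With probability at least $1-2\varepsilon$, both $\xi$ and $\xi'$ belong to $E$. On this event, the tuple $(\xi_i,\xi_i')_{i\in J}$ is almost surely shattered. Therefore

$$(1-2\varepsilon)(\beta-\alpha)|J|\le E\Big\|\sum_{i\in J}(\delta_{\xi_i}-\delta_{\xi_i'})\Big\|_{\mathcal G}\le E\Big\|\sum_{i=1}^p(\delta_{\xi_i}-\delta_{\xi_i'})\Big\|_{\mathcal G}\le2a+4p\varepsilon.$$

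The middle step is Jensen's inequality, since the added terms are centered and independent of the others. Letting $\varepsilon\to0$ contradicts the choice of $a$. $\square$

**Lemma 3.** *Let $(A,\alpha,\beta)$ be a witness, and suppose that $\mathbb F\ll\lambda$ almost surely. For each $n$, let $Y_1,\dots,Y_N$, with $N=N_n$, be adapted to a filtration $(\mathcal H_i)$, and let $\nu_n$ be their empirical measure. Suppose that there are events $E_i\in\mathcal H_i$ such that $N^{-1}\sum_i\mathbb P(E_i)\to1$ and each measure $\mathbb P(Y_i\in\cdot\,,E_i\mid\mathcal H_{i-1})$ is almost surely absolutely continuous. Then*

$$\mathbb E\|\nu_n-\mathbb F\|_{\mathcal G}\ge\frac{\beta-\alpha}2\,\mathbb E\nu_n(A)-o(1).$$

**Proof.** For each deterministic index set $J$, the law of $(Y_i)_{i\in J}$ restricted to the event $\bigcap_{i\in J}E_i$ is absolutely continuous. This follows by induction on $|J|$: condition on the past of the largest index, and use that almost every section of a null set is null.

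Let $\mathcal P$ be a countable set that is dense, in total variation, among the absolutely continuous probability laws. There are finitely many index sets $J$. Hence, almost surely, (5.6) holds for the points $\{Y_i:E_i\text{ occurs}\}$ and for $\nu=NP$, simultaneously for all $P\in\mathcal P$. By density, it also holds for $\nu=N\mathbb F$. Divide by $N$ and restore the omitted points, whose expected proportion tends to zero. $\square$

**Proof of Theorem 2.** Since $V$ is nondegenerate, (b) implies (a) by Theorem 1.

Suppose that (c) fails, and take a witness with $\bar{\mathbb F}(A)>0$. By (5.1) and Assumption 1(ii), Lemma 3 applies with $Y_i=Z_i$ and $E_i=\{f_i(Z_i)<\infty\}$. Theorem 1 for the class $\{1_A\}$ gives $\mathbb E\mathbb F_n(A)\to\bar{\mathbb F}(A)$. Thus

$$\liminf_n\mathbb E\|\mathbb F_n-\mathbb F\|_{\mathcal G}\ge\frac{\beta-\alpha}2\,\bar{\mathbb F}(A)>0.$$

As the norm is bounded by 2, (a) fails. This proves that (a) implies (c), and it also proves the last assertion.

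It remains to show that (c) implies (b). The set on which a density of $\bar{\mathbb F}$ vanishes has $\mathbb F$-measure zero almost surely. Since $\mathbb F\ll\lambda$, it follows that $\mathbb F_\omega\ll\bar{\mathbb F}$ for almost every $\omega$. Suppose that $\mathcal G$ is not $\mathbb F_\omega$-Glivenko–Cantelli for such an $\omega$. Then there is a witness with $\mathbb F_\omega(A)>0$, and hence $\bar{\mathbb F}(A)>0$. Lemma 2 gives $D_p(\bar{\mathbb F})\ge(\beta-\alpha)\bar{\mathbb F}(A)/2$ for every $p$, so (c) fails. $\square$

### 5.3. *Proofs for Section 3.1.*

Write $k=k_n$. In Lemmas 4 and 5, we assume that $(b,\sigma,\delta)$ itself satisfies conditions (i)–(iii) of Assumption 2, with bound $\Gamma$, and that (3.1) and (3.2) hold. The localization is removed in the proof of Theorem 3.

After a bounded change of the drift, we have $X=X^c+J$, where $X^c$ is continuous and $J_t=\int_0^t\!\int\delta\,d\tilde\mu$. For $r'\in[1\vee r,2]$ and $a^{1/2}\le u\le1$,

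$$\mathbb E|J_{t+a}-J_t|^{r'}\le Ka,\qquad\mathbb E\big[|J_{t+a}-J_t|^2\wedge u^2\big]\le Kau^{2-r}.\tag{5.7}$$

The first bound follows from the Burkholder–Davis–Gundy inequality and the subadditivity of $x\mapsto x^{r'/2}$. For the second, the compensated jumps with $\Gamma\le u$ have second moment at most $Kau^{2-r}$. A jump with $\Gamma>u$ occurs with probability at most $Kau^{-r}$. By the Cauchy–Schwarz inequality, the squared compensator of the latter jumps is at most $Ka^2u^{-r}\le Kau^{2-r}$.

Set

$$x_l\equiv n^{1/2}\Delta_l^nX,\quad U_l\equiv n^{1/2}\Delta_l^nW,\quad\bar u\equiv n^{1/2}u_n,\quad\xi_l\equiv x_lx_l^\top1_{\{|x_l|\le\bar u\}}.$$

We write $\mathcal L(\,\cdot\mid\mathcal H)$ for a conditional law.

**Lemma 4.** *(a) If $t\ge0$ and $(l-k)/n\le t\le(l-1)/n$, then $\mathbb E|\xi_l-\sigma_tU_lU_l^\top\sigma_t^\top|\le Kk^{-1/2}$.*

*(b) $\max_l\mathbb E\big\|\mathcal L(x_l\mid\mathcal F_{(l-1)/n})-N(0,c_{(l-1)/n})\big\|\to0$.*

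**Proof.** (a) Write $x_l=x+y$, with $x=n^{1/2}\Delta_l^nX^c$ and $y=n^{1/2}\Delta_l^nJ$. Distinguishing whether $|x|>\bar u/2$ and whether $|x+y|>\bar u$, we obtain

$$|\xi_l-xx^\top|\le K\big(|x|^21_{\{|x|>\bar u/2\}}+|y|^2\wedge\bar u^2+|x||y|\big).$$

All moments of $x$ are bounded, and $\bar u$ grows as a power of $n$. So the first term has expectation $O(1/n)$. By (5.7), the second has expectation at most $Kn^{-(2-r)\varpi}$. By (3.1), we can choose $r'\in(1\vee r,2)$ with $(2-r')/r'\ge\gamma$. Hölder's inequality and (5.7) then give $\mathbb E|x||y|\le Kn^{1/2-1/r'}$. All three bounds are $O(n^{-\gamma/2})$, and hence $O(k^{-1/2})$.

Finally, the Itô isometry and the Cauchy–Schwarz inequality give

$$\mathbb E|xx^\top-\sigma_tU_lU_l^\top\sigma_t^\top|\le K\big(n^{-1/2}+w(k/n)\big),$$

which is $O(k^{-1/2})$ by (3.2).

(b) For $i\ge0$, let $a_i=2^{-i}/n$ and $v_i=l/n-a_i$. With $G$ a standard Gaussian vector independent of $\mathcal F$, set

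$$R_i\equiv\mathcal L\big(X_{v_i}+a_i^{1/2}\sigma_{v_i}G\mid\mathcal F_{v_0}\big).$$

Then $R_0=N(X_{v_0},c_{v_0}/n)$. Since $X$ has no fixed time of discontinuity, $R_i$ converges weakly to $\mathcal L(X_{l/n}\mid\mathcal F_{v_0})$ as $i\to\infty$, almost surely. Moreover, $R_i$ is also the conditional law of

$$X_{v_i}+\sigma_{v_i}(W_{v_{i+1}}-W_{v_i})+a_{i+1}^{1/2}\sigma_{v_i}G.$$

Given $\mathcal F$, this vector and the one defining $R_{i+1}$ are Gaussian, with covariances $a_{i+1}c_{v_i}$ and $a_{i+1}c_{v_{i+1}}$. As $c$ stays in a compact set of positive definite matrices, the total variation distance between these Gaussian laws is at most

$$K\Big(1\wedge a_{i+1}^{-1/2}\big|X_{v_{i+1}}-X_{v_i}-\sigma_{v_i}(W_{v_{i+1}}-W_{v_i})\big|\Big)+K|c_{v_{i+1}}-c_{v_i}|.$$

Taking expectations and using (5.7) with $u=a_{i+1}^{1/2}$, we get

$$\mathbb E\|R_{i+1}-R_i\|\le K\big(a_{i+1}^{1/2}+w(a_{i+1})+a_{i+1}^{(2-r)/4}\big).$$

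The sum over $i\ge0$ is at most $K\big(n^{-(2-r)/4}+\int_0^{1/n}w(u)u^{-1}du\big)$, which tends to zero. The claim follows because total variation distance is lower semicontinuous under weak convergence and invariant under invertible affine maps. $\square$

We identify the symmetric matrices with $\mathbb R^{\bar d}$, where $\bar d\equiv d(d+1)/2$.

**Lemma 5.** *We have $\max_j\mathbb E|\hat c_j-c_{j/n}|\le Kk^{-1/2}$, and*

$$\lim_{M\to\infty}\limsup_n\max_j\mathbb E\big\|\big(\mathcal L(\hat c_j\mid\mathcal F_{j/n})-Mk^{\bar d/2}\lambda\big)^+\big\|=0.\tag{5.8}$$

**Proof.** The first claim follows from Lemma 4(a) with $t=j/n$, together with the variance bound for an average of the independent matrices $U_lU_l^\top$. We prove (5.8) in three steps.

*Step 1.* Let $S_L$ be a standard Wishart matrix with $L\ge d+4$ degrees of freedom. Its density is proportional to $(\det S)^{(L-d-1)/2}e^{-\operatorname{tr}S/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable on $\mathbb R^{\bar d}$. Its logarithmic gradient on the cone is $\{(L-d-1)S^{-1}-I_d\}/2$.

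The matrix $S_L^{-1}$ has mean $I_d/(L-d-1)$, and its entries have variances at most $KL^{-3}$ (see [19]). The gradient of the density therefore has $L^1$ norm at most $KL^{-1/2}$. It follows that, for every symmetric matrix $B$,

$$\big\|\mathcal L(\sigma S_L\sigma^\top+B)-\mathcal L(\sigma S_L\sigma^\top)\big\|\le KL^{-1/2}|B|,\tag{5.9}$$

uniformly over deterministic matrices $\sigma$ with $\sigma\sigma^\top$ in the compact set of Assumption 2(i).

*Step 2.* Fix $\theta\in(0,1)$, and let $L=\lceil\theta k\rceil$ and $t=(j+k-L)/n$. Relabel the last $L$ increments of the window as $1,\dots,L$. Then $k\hat c_j=A+\sum_{l=1}^L\xi_l$, where $A$ is $\mathcal F_t$-measurable. Put $\zeta_l\equiv\sigma_tU_lU_l^\top\sigma_t^\top$. Define $\zeta_l'$ in the same way from independent standard Gaussian vectors $U_l'$ that are independent of $\mathcal F$. Set

$$R_l\equiv\mathcal L\Big(A+\sum_{i\le l}\xi_i+\sum_{i>l}\zeta_i'\ \Big|\ \mathcal F_t\Big),\qquad0\le l\le L.$$

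Since $U_l$ is independent of $\mathcal F_{t+(l-1)/n}$, the law $R_{l-1}$ does not change if $\zeta_l'$ is replaced by $\zeta_l$. For $l\le L-d-4$, we condition on $\mathcal F$ and apply (5.9) to $\sum_{i>l}\zeta_i'$. By Lemma 4(a),

$$\mathbb E\|R_l-R_{l-1}\|\le K(L-l)^{-1/2}\,\mathbb E|\xi_l-\zeta_l|\le K(L-l)^{-1/2}k^{-1/2}.$$

For the remaining $d+4$ values of $l$, we use

$$\mathbb E\|R_l-R_{l-1}\|\le\mathbb E\big\|\mathcal L(\xi_l\mid\mathcal F_{t+(l-1)/n})-\mathcal L(\zeta_l\mid\mathcal F_{t+(l-1)/n})\big\|.$$

The right side tends to zero uniformly in $j$. This follows from Lemma 4(b), from $\mathbb E|c_{t+(l-1)/n}-c_t|\le Kw(k/n)$, and from $\bar u\to\infty$. Summing over $l$ gives

$$\mathbb E\|R_L-R_0\|\le K\theta^{1/2}+o(1),$$

uniformly in $j$, with $K$ independent of $\theta$.

*Step 3.* By (5.9), $R_0$ is within $K\theta$ in total variation of its convolution with the uniform law on the ball $B(0,\theta L^{1/2})$. This convolution has density at most $K(\theta L^{1/2})^{-\bar d}$. Recall that $R_L=\mathcal L(k\hat c_j\mid\mathcal F_t)$. Rescaling by $1/k$ and taking conditional expectations given $\mathcal F_{j/n}$, we obtain

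$$\mathbb E\big\|\big(\mathcal L(\hat c_j\mid\mathcal F_{j/n})-K\theta^{-3\bar d/2}k^{\bar d/2}\lambda\big)^+\big\|\le K\theta^{1/2}+o(1).$$

Since $\theta$ is arbitrary, (5.8) follows. $\square$

**Proof of Theorem 3.** *Step 1.* We remove the localization. On $\{T_l>1\}$, the original and localized processes and their estimators coincide. Their conditional laws therefore differ by at most $2\mathbb P(T_l\le1)$ in expected total variation. Letting $l\to\infty$ shows that Lemma 4(b) and (5.8) hold under Assumption 2. Likewise,

$$|\hat c_j-c_{j/n}|+|c_t-c_{j/n}|=O_p(k^{-1/2}),\tag{5.10}$$

where the tail bounds are uniform in $j$ and in $t\in[j/n,(j+k)/n]$.

*Step 2.* Consider any grid $t_i=(a_n+ik)/n$ in $[0,1]$, with an integer offset $0\le a_n<k$ and $t_m-t_0\to1$. We verify Assumption 1 for $Z_i=h(\hat c_{nt_{i-1}})$ and $s_n=k^{-1/2}$. Since $\gamma<1$, we have $\log(1/s_n)=o(m)$.

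Given $\varepsilon>0$, Assumption 3 and (5.10) provide a compact set $\mathcal K\subset O$ such that $\mathbb P(c_{t_{I-1}}\notin\mathcal K)\le\varepsilon$ for large $n$. The map $h$ is Lipschitz on a neighborhood of $\mathcal K$, so (5.10) gives Assumption 1(i).

By (5.8) and (5.10), there is an $M$ such that, for large $n$, the conditional law of $\hat c_{nt_{i-1}}$ given $\mathcal F_{t_{i-1}}$ is bounded by the sum of two measures. The first is $Ms_n^{-\bar d}$ times Lebesgue measure on $B(c_{t_{i-1}},Ms_n)$. The second has expected mass at most $\varepsilon$.

By the implicit function theorem, $\mathcal K$ is covered by finitely many $C^1$ charts in which $h$ is a coordinate projection. Hence, uniformly over $x\in\mathcal K$ and small $a$, the image under $h$ of Lebesgue measure on $B(x,a)$ has density at most $Ka^{\bar d-q}$. On $\{c_{t_{i-1}}\in\mathcal K\}$, the image of the first measure above thus has density at most $KM^{1+\bar d-q}s_n^{-q}$. Since $\varepsilon$ is arbitrary, Assumption 1(ii) follows. Theorems 1 and 2 now give both assertions for $\mathbb F_n^{\rm d}$.

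*Step 3.* Up to $O(k/n)$ in total variation, $\mathbb F_n^{\rm s}$ is the average of the $k$ disjoint-window measures with offsets $0,\dots,k-1$ and $m=\lfloor n/k\rfloor-1$. For each $n$, choose the offset that maximizes the expected $\|\cdot\|_{\mathcal G}$-distance to $\mathbb F$. Step 2 applies to this sequence of offsets. By the triangle inequality, (2.1) holds for $\mathbb F_n^{\rm s}$, which completes the proof of (a).

*Step 4.* Let $q=1$. In view of part (a) and the proof of Theorem 2, it suffices to check the hypothesis of Lemma 3 for $Y_j=h(\hat c_j)$ and $\mathcal H_j=\mathcal F_{(j+k)/n}$. Write $k\hat c_j=A_j+\xi_{j+k}$, where $A_j$ is $\mathcal H_{j-1}$-measurable, and regard $\nabla h$ as a symmetric matrix. Let $\mathcal N_j$ be the null set carrying the singular part of $\mathcal L(x_{j+k}\mid\mathcal H_{j-1})$, defined by differentiation as in Lemma 1. Set

$$E_j\equiv\{x_{j+k}\notin\mathcal N_j,\ |x_{j+k}|\le\bar u,\ \hat c_j\in O,\ \nabla h(\hat c_j)x_{j+k}\ne0\}.$$

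On $E_j$, the variable $Y_j$ is the value of $x\mapsto h((A_j+xx^\top)/k)$ at $x_{j+k}$. The gradient of this function at that point is $2k^{-1}\nabla h(\hat c_j)x_{j+k}\ne0$. The preimage of a null set under a $C^1$ function meets the set of its regular points in a null set. Hence $\mathbb P(Y_j\in\cdot\,,E_j\mid\mathcal H_{j-1})$ is absolutely continuous.

Now choose $j$ uniformly at random, independently of $\mathcal F$, and write $c'=c_{(j+k-1)/n}$. As in Step 2, with probability arbitrarily close to one, $c'$ lies in a compact subset of $O$, on which $|\nabla h|$ is bounded away from zero. By Lemma 4(b), the conditional law of $x_{j+k}$ is asymptotically $N(0,c')$ in total variation. Thus $x_{j+k}$ is tight, it avoids $\mathcal N_j$ with probability tending to one, and $|\nabla h(c')x_{j+k}|$ is bounded away from zero in probability. Since $\hat c_j-c'\to0$ in probability by (5.10), the average of $\mathbb P(E_j)$ tends to one. $\square$

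### 5.4. *Proof for Section 3.2.*

**Proof of Theorem 4.** We use a zigzag construction of the type that defines the coordinates of Peano's curve. A *band of height $a$* is an interval $[1+ia,1+(i+1)a]\subseteq[1,2]$ with $i$ an integer. We construct continuous piecewise linear functions $c^l$, with uniform occupation measure and slopes $\pm L_l$, each consisting of successive crossings of bands of height $a_l$. Start with $c_t^0=1+t$ and $a_0=L_0=1$.

*Step 1.* Given $c^{l-1}$, put $M=M_l=4^{l+3}$. For an index $n=n_l>n_{l-1}$ to be chosen, write $v=k_n/n$. By hypothesis, we can make $w(v)$ arbitrarily small while making $k_n^{1/2}w(v)$ and $w(v)/v$ arbitrarily large. We can therefore choose $n$ and $a=a_l$, with $a_{l-1}/a$ an integer, so that

$$\frac{w(v)}{2M^2}\le a\le\frac{w(v)}{M^2},\qquad a\le\frac{a_{l-1}}M,\qquad k_n^{-1/2}\le\frac aM,\qquad T\equiv\frac a{L_{l-1}}\ge Mv.$$

The interval $[0,1]$ splits into *cells* of length $T$, on each of which $c^{l-1}$ crosses one band of height $a$. Let $P$ be the smallest odd integer that is at least $MT/v$, so that $v/(3M)\le T/P\le v/M$. Define $c^l$ by replacing each such crossing with $P$ crossings of the same band, of equal duration and alternating direction. Since $P$ is odd, $c^l$ is continuous. Its occupation measure is unchanged, and $L_{l-1}\le L_l\le3Ma/v$.

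The difference $c^l-c^{l-1}$ is bounded by $a$ and has Lipschitz constant at most $6Ma/v$. By the concavity and monotonicity of $w$, its increments over a time lag $u$ are at most

$$6Ma\min(1,u/v)\le6Ma\,\frac{w(u)}{w(v)}\le\frac{6w(u)}M.$$

Since $\sum_lM_l^{-1}<\infty$ and $u\le w(u)/w(1)$, the functions $c^l$ converge uniformly to a function $c$ with $|c_t-c_s|\le Kw(|t-s|)$. The occupation measure of $c$ is uniform on $[1,2]$, and

$$\sup_t|c_t-c_t^l|\le\sum_{i>l}a_i\le a_l/M_l.$$

*Step 2.* Take $n=n_l$, and consider an estimation window contained in one cell of stage $l$. Let $y$ be the midpoint of the corresponding band. A complete crossing by $c^l$ has average $y$. The window has length $v$ and contains at most two incomplete crossings, each of duration at most $v/M$. So the average of $c^l$ over the window is within $a/M$ of $y$, and the average of $c$ is within $2a/M$ of $y$.

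The increments of $X$ are independent Gaussian variables. Thus $\hat c_j$ differs from the window average of $c$ by at most $Kk_n^{-1/2}$ in $L^1$, the effect of truncation being $O(1/n)$. Hence $\mathbb E|\hat c_j-y|\le Ka/M$, with $K$ independent of $l$.

Let $A_l$ be the union of the open intervals of radius $a_lM_l^{-1/2}$ about the midpoints of all bands of height $a_l$. By Markov's inequality, $\mathbb P(\hat c_j\notin A_l)\le KM_l^{-1/2}$ for every window contained in a cell. For both disjoint and sliding windows, the proportion not contained in a cell is at most $Kv/T\le K/M_l$. Therefore $\mathbb E\,\mathbb F_{n_l}^{\rm d}(A_l)$ and $\mathbb E\,\mathbb F_{n_l}^{\rm s}(A_l)$ tend to one as $l\to\infty$. The open set $A=\bigcup_{l\ge1}A_l$ satisfies

$$\mathbb F(A)\le\sum_{l\ge1}2M_l^{-1/2}=\tfrac14,$$

which completes the proof. $\square$
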